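\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Regret}{\textnormal{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Mart}{\mathsf{M}}

\title{The Minimax Regret of Non-Episodic Reinforcement Learning,\\ up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that acts for $T$ steps, without restarts, in an unknown Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$ must incur regret $\Omega(\sqrt{DSAT})$ in the worst case. This lower bound has so far been matched only up to logarithmic factors. We show that it is tight up to a universal constant. Given a bound $H$ on the bias span of a weakly communicating MDP, such as $H=D$, a polynomial-time algorithm has expected regret $O(\sqrt{HSAT}+HSA\operatorname{polylog}T)$. The minimax regret is therefore $\Theta(\sqrt{HSAT})$ once $T\ge HSA\operatorname{polylog}T$. Our analysis also covers MDPs in which mistakes are irreversible. In every finite MDP, we bound the regret against the optimal gain of the current state by $\tilde O(\sqrt{\Lambda SAT})$, where $\Lambda$ is a given bound on the rate at which discounted values converge to gains. This second bound is optimal up to logarithmic factors.
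\end{abstract}

\section{Introduction}
In non-episodic reinforcement learning (RL), the learner follows a single trajectory and is never put back at a starting state. Its performance is usually measured by the average-reward regret, which compares the collected reward with the best long-run reward rate. \citet{liu} proposed a family of discounted measures, the $\gamma$-regret, which has the average-reward regret as its limit when $\gamma\to1$. Their motivation was to understand learners whose time budget is limited and whose mistakes may be irreversible. In this paper we answer two questions about the limiting measure.

The first question is what the minimax regret actually is. \citet{jaksch} proved a lower bound of order $\sqrt{DSAT}$ for MDPs of diameter $D$. A long line of work has brought the upper bounds to within logarithmic factors of it, for large enough $T$. In multi-armed bandits the corresponding logarithm can be removed \citep{audibert}, but only by algorithms whose confidence bounds fail with constant probability. In an MDP such a failure affects the values of other states, and without restarts the learner may remain exactly where the failure occurred. It has therefore been unclear whether some logarithmic factor is a true cost of non-episodic learning.

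We prove that it is not. The minimax regret is $\Theta(\sqrt{DSAT})$, and the same holds with the bias span in place of the diameter (Theorem~\ref{thm:main}). This is not merely a statement about the limit $T\to\infty$. It holds once $T$ exceeds $DSA$ by a polylogarithmic factor, and at $T=DSA$ the regret of every learner is still linear.

The second question is whether the MDP has to communicate at all. \citet{liu} defined the average-reward regret in any MDP, using the optimal gain of the current state, and noted that its analyses all assume weak communication. We remove that assumption and obtain a bound that is optimal up to logarithmic factors (Theorem~\ref{thm:general}).

\section{Preliminaries}
An MDP has $S$ states and $A$ actions. Playing the pair $z=(s,a)$ yields a random reward in $[0,1]$ with mean $r(z)$, and a next state with law $P_z$. The learner knows neither law. It starts from an arbitrary state $s_0$, and at time $t$ it plays $z_t=(s_t,a_t)$ and receives $r_t$. Let $V^{*,\gamma}$ be the optimal $\gamma$-discounted value, and let $\rho^*(s)=\lim_{\gamma\to1}(1-\gamma)V^{*,\gamma}(s)$ be the optimal gain. Following \citet{liu}, define
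\[
\Regret_\gamma(T)=\sum_{t<T}\big((1-\gamma)V^{*,\gamma}(s_t)-r_t\big),\qquad
\Regret_*(T)=\sum_{t<T}\big(\rho^*(s_t)-r_t\big).
\]

We use three classes of MDPs, with parameters $D,H,\Lambda\ge1$. The class $\mathcal D(D)$ contains the MDPs of diameter at most $D$. The class $\mathcal M(H)$ contains those for which a constant $\rho^*$ and a function $h$ with values in $[-H,0]$ satisfy
\begin{equation}\label{eq:bellman}
\rho^*+h(s)=\max_a\big(r(s,a)+P_{s,a}h\big)\quad\text{for all }s.
\end{equation}
This includes all weakly communicating MDPs with optimal bias span at most $H$. The class $\mathcal G(\Lambda)$ contains those for which
\begin{equation}\label{eq:Lambda}
\big|(1-\gamma)V^{*,\gamma}(s)-\rho^*(s)\big|\le(1-\gamma)\Lambda\quad\text{for all }s\text{ and all }\gamma\in[0,1).
\end{equation}
Every finite MDP belongs to $\mathcal G(\Lambda)$ for some finite $\Lambda$, and satisfies $P_{s,a}\rho^*\le\rho^*(s)$ for all $(s,a)$ \citep[Chapters 8--10]{puterman}.

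Throughout, $L=\lceil\log_2T\rceil$, $\eta=2^{-L}$ and $\mathcal N=\{1,2,4,\dots,2^L\}$. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, whose value may change from line to line. The variance and standard deviation of $f$ under $P$ are $\Var(P,f)$ and $\sd(P,f)$. We use three standard concentration facts.
\begin{itemize}
\item[(C1)] If $\xi$ is centered, $|\xi|\le c$ and $|\theta|\le1/c$, then $\E e^{\theta\xi}\le e^{\theta^2\E\xi^2}$.
\item[(C2)] Take $n$ i.i.d.\ samples from an interval of length $c$, with standard deviation $\sigma$, and let $y\ge1$. With probability $1-4e^{-y}$, the error of the empirical mean is $\lesssim\sigma\sqrt{y/n}+cy/n$, and the error of the empirical standard deviation is $\lesssim c\sqrt{y/n}$ (Bernstein's inequality and \citealp[Theorem 10]{maurer}).
\item[(C3)] Let $\xi_t$ be martingale differences with $|\xi_t|\le c$ and conditional variances $v_t$. For $0<\theta\le1/c$, (C1) and Ville's inequality give
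$\Pr[\exists\tau:\sum_{t<\tau}(\xi_t-\theta v_t)>y/\theta]\le e^{-y}$.
For $y\ge1$, a union bound over dyadic $\theta$ gives $|\sum_{t<\tau}\xi_t|\lesssim(y\sum_{t<\tau}v_t)^{1/2}+cy$ for all $\tau\le T$, with probability $1-O(L)e^{-y}$.
\end{itemize}

\section{Related Work}
\citet{jaksch} proved an upper bound of $\tilde O(DS\sqrt{AT})$ on $\Regret_*(T)$, and \citet{bartlett} replaced the diameter by the bias span. The rate $\tilde O(\sqrt{HSAT})$ was reached for large $T$ by \citet{zhangji}, and with a tractable algorithm by \citet{boone}. The best bound we know for a given $H$ is
\[
\tilde O\big(\sqrt{HSAT}+HS^2A\big),
\]
due to \citet{zamir}. Theorem~\ref{thm:main} removes all logarithms from the first term and a factor $S$ from the second. For the $\gamma$-regret, \citet{he} closed the gap left by \citet{liu}, for large $T$ and up to logarithms. \citet{zamir} also give variance-dependent bounds for that measure.

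Results without logarithmic slack are available in other interaction models. These include bandits \citep{audibert} and, very recently, episodic RL \citep{zamirlog} and RL with a generative model \citep{zurekbracket}. For MDPs that are not weakly communicating, near-optimal sample complexity is known with a generative model \citep{zurek}.

Several of our ingredients have earlier sources. A confidence level that shrinks as an action is sampled comes from \citet{audibert}. That a known reward target makes bandits easier was shown by \citet{bubeck}. Updating only the value of the current state follows \citet{efroni}. Absorbing a change of variance into a change of mean follows \citet{zhangjidu}. Decoupling a value function from the samples of one pair through a single scalar follows \citet{agarwal}. Approximating average reward by discounting follows \citet{wei}. Finally, \citet{zhangsettle} removed the $S^2A$ term in time-inhomogeneous episodic RL, using the layered structure of that problem. Section~\ref{sec:techniques} describes what is different here.

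\section{Lower Bounds}
The lower bound that we match is the following known one.

\begin{theorem}[{\citealp[Theorem 5]{jaksch}}]\label{thm:lb}
For any learner and any integers $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$, there is an MDP in $\mathcal D(D)$ with $\E[\Regret_*(T)]\ge0.015\sqrt{DSAT}$.
\end{theorem}

It applies to all three classes, because
\[
\mathcal D(H)\subseteq\mathcal M(H)\subseteq\mathcal G(H).
\]
The first inclusion says that the bias span is at most the diameter \citep{bartlett}. For the second, \eqref{eq:bellman} shows that $\rho^*/(1-\gamma)+h$ is a subsolution of the discounted Bellman equation, and that $\rho^*/(1-\gamma)+h+H$ is a supersolution. Hence $V^{*,\gamma}$ lies between them.

\section{Upper Bounds}
Both of our learners are built from Algorithm~\ref{alg:descent}. It keeps a value function on the grid $\eta\mathbb Z$ and lowers the value of the current state until some action supports it. We write $\hat r_{z,n}$ and $\hat P_{z,n}$ for the empirical mean reward and next-state law of the first $n$ samples of $z$.

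\begin{algorithm}[h]
\caption{Value Descent}\label{alg:descent}
\begin{algorithmic}
\State \textbf{Input:} target $\rho$, discount $\gamma\in(0,1]$, integer $V_{\rm init}$, function $\mathrm{bonus}\ge0$
\State \textbf{Index:} $I(s,a)=\infty$ if $z=(s,a)$ is unvisited. Otherwise, with $n$ the largest power of two not exceeding its number of visits, and with the current $V$,
\[
I(s,a)=\hat r_{z,n}-\rho+\gamma\hat P_{z,n}V+\mathrm{bonus}\big(V(s),\,n,\,1+\sd(\hat P_{z,n},V)\big).
\]
\State $V(s)\gets V_{\rm init}$ for all $s$
\For{$t\gets0,1,2,\dots$}
\While{$V(s_t)>\max_aI(s_t,a)$} $V(s_t)\gets V(s_t)-\eta$
\EndWhile
\State $V_t\gets V$; play $a_t\in\arg\max_aI(s_t,a)$
\EndFor
\end{algorithmic}
\end{algorithm}

For a margin $\Delta>0$, put $\lambda=\Delta/H$ and
\begin{equation}\label{eq:b}
b_n(\sigma)=\frac{u+\sqrt u+1/L}{\lambda n},\qquad\text{where }u=\lambda\sigma\sqrt n .
\end{equation}
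Let $\textsc{Target}(\rho,\Delta)$ be Algorithm~\ref{alg:descent} with $\gamma=1$, $V_{\rm init}=0$ and
\[
\mathrm{bonus}(v,n,\sigma)=\big(6+2|v|/H\big)\,b_n(\sigma).
\]
Its task is to earn reward at the rate $\rho$ whenever $\rho\le\rho^*-\Delta$. Algorithm~\ref{alg:main} searches for the best target. In it, $K\ge1$ is the universal constant of Lemma~\ref{lem:target} below.

\begin{algorithm}[h]
\caption{Target Search}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $H$, $T$
\State \textbf{Parameters:} $\Delta_j=2^{-j}/(4L^{13})$, \ $J=\min\{j\ge0:\Delta_j\le\sqrt{HSA/T}\}$, \ $k_j=J-j+1$,
\State \hspace{6em}$t_0=0$, \ $t_j=\lceil2Kk_jHSA/\Delta_j^2\rceil$ for $j\ge1$ \quad(if $J=0$, act arbitrarily)
\State $U\gets1$
\For{$j\gets0,\dots,J-1$}\Comment{stage $j$; everything halts at time $T$}
\State $c\gets0$
\While{the time is less than $t_{j+1}$}
\State run a fresh copy of $\textsc{Target}(\rho,\Delta_j)$ with $\rho=U-2\Delta_j$ until time $t_{j+1}$,
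\State \quad aborting it once its first $\tau$ steps have $\sum(\rho-r_t)>K(\Delta_j\tau+HSA/\Delta_j)$
\If{the run was aborted} $c\gets c+1$
\EndIf
\If{$c=k_j$} $U\gets U-\Delta_j$; $c\gets0$
\EndIf
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

A fresh copy discards all samples and continues from the current state; the MDP itself is never reset. Three features of the design matter for the analysis.
\begin{itemize}
\item The bonus \eqref{eq:b} has no logarithmic confidence factor. It is too small to hold at all pairs simultaneously.
\item The bonus is multiplied by a factor that grows as $V(s)$ sinks. Where estimates are unlucky, the values keep falling, and exploration increases there until the fall stops.
\item A coarse target is tried many times before it is abandoned, and a fine target only a few times. Errors at coarse scales are costly, but repetitions at those scales are cheap.
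\end{itemize}
The running time is polynomial in $S$, $A$ and $T$. Indeed, in \textsc{Target}, a state that minimizes $V$ and has $V(s)\le-T/2$ has bonus at least $1$, so it is not lowered. Our main result is the following.

\begin{theorem}\label{thm:main}
For all $S,A,H\ge1$ and $T\ge2$, every MDP in $\mathcal M(H)$ and every initial state, Algorithm~\ref{alg:main} satisfies
\[
\E[\Regret_*(T)]\lesssim\sqrt{HSAT}+HSA\,L^{27}.
\]
Consequently, for integers $S,A\ge10$, $H\ge20\log_AS$ and $T\ge HSA\,L^{54}$, the minimax expected regret over $\mathcal D(H)$, and over $\mathcal M(H)$, is $\Theta(\sqrt{HSAT})$ with universal constants.
\end{theorem}

The second result makes no communication assumption.

\begin{theorem}\label{thm:general}
Let $T\ge2$ and $B=\lceil\sqrt{\Lambda T/(SA)}\rceil+1$. Run Algorithm~\ref{alg:descent} with $\rho=0$, $\gamma=1-1/B$, $V_{\rm init}=B$ and $\mathrm{bonus}(v,n,\sigma)=L\sigma/\sqrt n+L^2B/n$. For every MDP in $\mathcal G(\Lambda)$ and every initial state,
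\[
\E[\Regret_*(T)]\lesssim L^8\sqrt{\Lambda SAT}.
\]
\end{theorem}

We have not tried to optimize the powers of $L$. Since the regret is at most $T$, the proofs assume that $T$ exceeds a large universal constant, and that $T\ge HSA$ or $T\ge\Lambda SA$, respectively.

\subsection{Proof of Theorem~\ref{thm:main}}
We first consider one run of Algorithm~\ref{alg:descent}, with time counted from its start. We regard the samples of each pair as an i.i.d.\ sequence drawn in advance, independently across pairs. Thus $\hat r_{z,n}$ and $\hat P_{z,n}$ are defined for all $n$. Let $N_t(z)$ be the number of visits to $z$ before time $t$, and let $n_t$ be the largest power of two not exceeding $\max\{1,N_t(z_t)\}$. For each $z$ and $n$, there are at most $2n$ times with $z_t=z$ and $n_t=n$.

Write $P_t=P_{z_t}$. For a function $f$ and a sequence of functions $(f_t)$, define a seminorm and a sum:
\[
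\|f\|_t=\max_{m\in\mathcal N,\,m\ge n_t}\big|(\hat P_{z_t,m}-P_t)f\big|+\frac{\sd(\hat P_{z_t,n_t},f)}{\sqrt{n_t}},
\qquad
\Mart_\tau(f)=\sum_{t<\tau}\big(f_t(s_{t+1})-P_tf_t\big).
\]
Given a reference function $v$, define
\begin{gather*}
\epsilon_{z,n}=\big|\hat r_{z,n}-r(z)+\gamma(\hat P_{z,n}-P_z)v\big|,\qquad
\bar\epsilon_t=\max_{m\in\mathcal N,\,m\ge n_t}\epsilon_{z_t,m},\\
\beta_t=\big(V_t(s_t)-\hat r_{z_t,n_t}+\rho-\gamma\hat P_{z_t,n_t}V_t\big)_+ .
\end{gather*}
Except at the first visit to a pair, $\beta_t$ is at most the bonus of the pair played. The definitions give
\begin{equation}\label{eq:step}
V_t(s_t)\le r(z_t)-\rho+\gamma P_tV_t+\beta_t+\epsilon_{z_t,n_t}+\|V_t-v\|_t .
\end{equation}
Also, if the nonincreasing functions $V_t$ take values in an interval of length $B$, then
\begin{equation}\label{eq:tele}
\sum_{t<\tau}\big(V_t(s_{t+1})-V_t(s_t)\big)\le B+\sum_{t<\tau-1}(V_t-V_{t+1})(s_{t+1})\le(S+1)B .
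\end{equation}

The next three lemmas are proved in the appendix. The first controls the dependence between the value functions and the samples from which they are computed.

\begin{lemma}\label{lem:chain}
Let $1\le B\le T^2$ and $\kappa\ge0$, and suppose that $v(s)\ge r(s,a)-\rho-\kappa+\gamma P_{s,a}v$ for all $(s,a)$. For Algorithm~\ref{alg:descent} with any nonnegative bonus, the following holds with probability $1-1/T$. If $0\le V_t-v\le B-1$ for all $t<T$, then for all $\tau\le T$,
\[
X_\tau:=\sum_{t<\tau}\|V_t-v\|_t+|\Mart_\tau(V-v)|
\lesssim L^3\Big(BSA\sum_{t<\tau}(\kappa+\beta_t+\bar\epsilon_t)\Big)^{1/2}+L^6BSA .
\]
\end{lemma}

The remaining lemmas concern $\textsc{Target}(\rho,\Delta)$ on an MDP in $\mathcal M(H)$, from any initial state, under the condition
\begin{equation}\label{eq:margin}
2/T\le\Delta\le\rho^*-\rho\le L^{-12}.
\end{equation}
We take $v=h-2HL$ and put $\sigma_z=1+\sd(P_z,h)$. By (C2), with probability $1-1/T$, all $z$ and $n\in\mathcal N$ satisfy
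\begin{equation}\label{eq:conc}
|\sd(\hat P_{z,n},h)-\sd(P_z,h)|\lesssim H\sqrt{L/n},\qquad
\epsilon_{z,n}\lesssim\sigma_z\sqrt{L/n}+HL/n .
\end{equation}
The function $b_n$ is increasing, and it satisfies
\begin{align}
b_n(\sigma+\sigma')&\le2b_n(\sigma)+2L\sigma'/\sqrt n,\label{eq:b1}\\
b_n(\sigma)&\ge\sigma/\sqrt n+L^{11}H/n,\label{eq:b2}\\
\textstyle\sum_{n\in\mathcal N,\,n\le N}n\,b_n(\sigma)&\lesssim\sigma\sqrt N+1/\lambda.\label{eq:b3}
\end{align}
Here \eqref{eq:b1} uses $\sqrt{u+u'}\le\sqrt u+Lu'+1/L$, \eqref{eq:b2} uses \eqref{eq:margin}, and \eqref{eq:b3} is a geometric sum.

\begin{lemma}\label{lem:barrier}
There is a random function $F\ge1$, with $\E F(s)\lesssim1$ for each $s$, such that with probability $1-O(1/T)$ we have $F\le T^2$ and $V_t\ge h-H\ln F$ for all $t<T$.
\end{lemma}

\begin{lemma}\label{lem:noise}
There is a random variable $Y\ge0$, with $\E Y\lesssim SA/\lambda$, such that with probability $1-O(1/T)$, for all $\tau\le T$,
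\[
\text{(i)}\ \ \lambda\sum_{t<\tau}\sigma_{z_t}^2\lesssim\Delta\tau+\frac1\lambda,\qquad
\text{(ii)}\ \ \sum_{t<\tau}\big(\epsilon_{z_t,n_t}+r(z_t)-r_t\big)-\Mart_\tau(h)\lesssim\Delta\tau+Y .
\]
\end{lemma}

Together these lemmas show that a feasible target is met.

\begin{lemma}\label{lem:target}
There is a universal constant $K\ge1$ such that, under \eqref{eq:margin}, with probability at least $3/4$,
\[
\sum_{t<\tau}(\rho-r_t)\le K\big(\Delta\tau+HSA/\Delta\big)\quad\text{for all }\tau\le T .
\]
\end{lemma}

\begin{proof}
Work on the events of \eqref{eq:conc} and of the three lemmas, applying Lemma~\ref{lem:chain} with $B=4HL$ and $\kappa=\rho^*-\rho$. Lemma~\ref{lem:barrier} gives $v\le V_t\le0$, so the range condition of Lemma~\ref{lem:chain} holds. Fix $\tau$ and put
\[
R=\Delta\tau+\frac A\lambda\sum_sF(s)\ \ge\ \Delta\tau+\frac{SA}\lambda .
\]

The multiplier of the bonus at $s$ never exceeds $x_s=8+2\ln F(s)$. We have $x_s\lesssim L$ and $x_s^2\lesssim F(s)$. By \eqref{eq:conc} and \eqref{eq:b1}, except at first visits,
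\[
\beta_t\lesssim x_{s_t}b_{n_t}(\sigma_{z_t})+L^2\|V_t-v\|_t+L^3H/n_t .
\]
At a first visit $\beta_t\lesssim HL$, so this bound holds there too. By \eqref{eq:b3},
\begin{align}
\sum_{t<\tau}\beta_t
&\lesssim\sum_{z=(s,a)}x_s\Big(\sigma_z\sqrt{N_\tau(z)}+\frac1\lambda\Big)+L^2X_\tau+L^4HSA\nonumber\\
&\lesssim\lambda\sum_{t<\tau}\sigma_{z_t}^2+\frac A\lambda\sum_sx_s^2+L^2X_\tau+L^4HSA
\ \stackrel{(a)}{\lesssim}\ R+L^2X_\tau,\label{eq:betasum}
\end{align}
where (a) uses Lemma~\ref{lem:noise}(i) and $L^4\Delta\le1$. By \eqref{eq:conc} and \eqref{eq:b2}, $\bar\epsilon_t\lesssim Lb_{n_t}(\sigma_{z_t})$. The same summation therefore gives $\sum_{t<\tau}\bar\epsilon_t\lesssim LR$.

Next, $BSA\lesssim L\Delta R$, and hence $BSA\tau\lesssim LR^2$. Since $\Delta\le\kappa\le L^{-12}$, Lemma~\ref{lem:chain} gives
\[
X_\tau\lesssim L^3\big(L\kappa R^2+L^2\Delta R^2+L^3\Delta RX_\tau\big)^{1/2}+L^7\Delta R
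\lesssim L^{-2}R+L^{-3/2}\sqrt{RX_\tau}.
\]
Thus $X_\tau\lesssim L^{-2}R$, and \eqref{eq:betasum} becomes $\sum_{t<\tau}\beta_t\lesssim R$. Summing \eqref{eq:step},
\begin{align*}
\sum_{t<\tau}(\rho-r_t)
&\le\sum_{t<\tau}\big(V_t(s_{t+1})-V_t(s_t)\big)+\sum_{t<\tau}\beta_t+X_\tau
+\sum_{t<\tau}\big(\epsilon_{z_t,n_t}+r(z_t)-r_t\big)-\Mart_\tau(h)\\
&\lesssim\Delta\tau+\frac A\lambda\sum_sF(s)+Y,
\end{align*}
by \eqref{eq:tele} and Lemma~\ref{lem:noise}(ii). The last two terms do not depend on $\tau$, and their expectation is $\lesssim SA/\lambda=HSA/\Delta$. Markov's inequality at level $1/8$ completes the proof, since the other events fail with probability $O(1/T)\le1/8$.
\end{proof}

We now analyze Algorithm~\ref{alg:main}. If $J=0$, then $T\le16HSAL^{26}$ and the theorem is trivial. Otherwise $J\le L$, the margin $\Delta_J$ is within a factor two of $\sqrt{HSA/T}$, and $t_J\ge T$. So the stages cover all $T$ steps, and each has $\Delta_j\ge2/T$.

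Call a decrement of $U$ \emph{sound} if it leaves $U\ge\rho^*$, and \emph{false} otherwise. Let $m_j$ and $m_j'$ count the sound and the false decrements in stage $j$. That stage has at most $k_j(m_j+m_j'+1)$ runs. By the abort rule, a run of length $\tau$ has $\sum(\rho-r_t)\le K\Delta_j\tau+2KHSA/\Delta_j$. Write $U_t$ and $j(t)$ for the value of $U$ and the stage at time $t$. Then
\begin{equation}\label{eq:meta}
\Regret_*(T)\le\sum_{t<T}(\rho^*-U_t)+(K+2)\sum_{t<T}\Delta_{j(t)}+\sum_{j<J}\frac{2Kk_jHSA}{\Delta_j}(m_j+m_j'+1).
\end{equation}

At any time, $(U_t-\rho^*)_+$ is at least the total size of the sound decrements still to come. Also, $(\rho^*-U_t)_+$ is at most the total size of the false ones. Hence
\[
\sum_{t<T}(\rho^*-U_t)\le T\sum_j\Delta_jm_j'-\sum_jt_j\Delta_jm_j .
\]
For $j\ge1$ we have $t_j\Delta_j\ge2Kk_jHSA/\Delta_j$, so the negative term cancels the contribution of $m_j$ to \eqref{eq:meta}. Moreover $m_0\le1/\Delta_0$, and stage $j$ has length at most $t_{j+1}\lesssim k_jHSA/\Delta_j^2$. Therefore
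\begin{equation}\label{eq:meta2}
\Regret_*(T)\lesssim\frac{k_0HSA}{\Delta_0^2}+\sum_{j<J}\frac{k_jHSA}{\Delta_j}(1+m_j')+T\sum_{j<J}\Delta_jm_j' .
\end{equation}

It remains to count the false decrements. Freeze all the counts $m_j'$ at the first moment when one of them exceeds $L$. Until then, every run has $\rho^*-\rho\le2L\Delta_0+2\Delta_0\le L^{-12}$. If a run of stage $j$ begins with $U-\Delta_j<\rho^*$, then also $\rho^*-\rho\ge\Delta_j$. By Lemma~\ref{lem:target}, such a run is aborted with conditional probability at most $1/4$.

A run that is not aborted lasts until the end of its stage. So $i$ false decrements in stage $j$ require the first $ik_j$ such runs all to be aborted. The frozen counts thus satisfy $\Pr[m_j'\ge i]\le4^{-ik_j}$, and $\E m_j'\lesssim4^{-k_j}$. Freezing occurs with probability at most $\sum_j4^{-Lk_j}\le1/T$, which contributes at most $1$ to the expected regret. Taking expectations in \eqref{eq:meta2} and substituting $i=J-j$,
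\[
\E[\Regret_*(T)]\lesssim HSAL^{27}+\frac{HSA}{\Delta_J}\sum_{i\ge1}(i+1)2^{-i}+T\Delta_J\sum_{i\ge1}2^i4^{-i}
\lesssim HSAL^{27}+\sqrt{HSAT}.
\]
The statement about the minimax regret now follows from Theorem~\ref{thm:lb}. \qed

\subsection{Proof of Theorem~\ref{thm:general}}
Now let $v=V^{*,\gamma}$ and $\sigma_z=1+\sd(P_z,v)$. Note that $\gamma\ge1/2$ and $\Lambda\le B\le T+1$. Indices are positive while $V\ge0$, so $0\le V_t\le B$ always. By (C2), with probability $1-1/T$, \eqref{eq:conc} holds with $(v,B)$ in place of $(h,H)$.

On this event $V\ge v$ throughout. Indeed, suppose that it holds currently, and write $\hat P=\hat P_{z,n}$. Then $\sd(\hat P,v)\le\sd(\hat P,V)+(B\hat P(V-v))^{1/2}$, so
\[
\epsilon_{z,n}\le C\big(1+\sd(\hat P,V)\big)\sqrt{L/n}+\tfrac12\hat P(V-v)+CBL/n .
\]
For large $L$, an optimal action at $s$ therefore has index at least $v(s)+\eta$, and no decrement takes $V(s)$ below $v(s)$.

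Apply Lemma~\ref{lem:chain} with $\kappa=0$ and range parameter $B+1$. We have
$\beta_t+\bar\epsilon_t\lesssim L\sigma_{z_t}/\sqrt{n_t}+L\|V_t-v\|_t+L^2B/n_t$. By the Cauchy--Schwarz inequality,
\[
\sum_{t<T}(\beta_t+\bar\epsilon_t)\lesssim R+LX_T,\qquad\text{where }R=L\Big(SA\sum_{t<T}\sigma_{z_t}^2\Big)^{1/2}+L^3BSA .
\]
The lemma then yields $LX_T\lesssim R+L^8BSA$. By \eqref{eq:step} and $v\le V_t$, with probability $1-2/T$,
\[
\sum_{t<T}\Big((1-\gamma)v(s_t)-r(z_t)-\gamma\big(P_tV_t-V_t(s_t)\big)\Big)\lesssim R+L^8BSA .
\]
The left side never exceeds $T(B+1)$, and $\E\Mart_T(V)=0$. Taking expectations and using \eqref{eq:tele},
\begin{equation}\label{eq:gamma}
\E[\Regret_\gamma(T)]\lesssim L\Big(SA\,\E\sum_{t<T}\sigma_{z_t}^2\Big)^{1/2}+L^8BSA .
\end{equation}

To bound the variances, write $v=B\rho^*+w$, where $|w|\le\Lambda$ by \eqref{eq:Lambda}. Any function with $|f|\le c$ satisfies
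\[
\Var(P_t,f)\le P_t(c-f)^2-(c-f(s_t))^2+4c\big(P_tf-f(s_t)\big)_+ .
\]
The first two terms telescope in expectation. Since $P_t\rho^*\le\rho^*(s_t)$, we get $\E\sum_t\Var(P_t,\rho^*)\le1$. The Bellman equation gives $P_tv-v(s_t)\le(1-\gamma)P_tv\le1$, and so
\[
\big(P_tw-w(s_t)\big)_+\le1+B\big(\rho^*(s_t)-P_t\rho^*\big).
\]
The right side sums in expectation to at most $T+B$. Hence
\[
\E\sum_{t<T}\sigma_{z_t}^2\lesssim T+B^2+\Lambda^2+\Lambda(T+B)\lesssim\Lambda T+B^2 .
\]
Finally, \eqref{eq:Lambda} gives $\Regret_*(T)\le\Regret_\gamma(T)+\Lambda T/B$. Substituting the value of $B$ into this bound and \eqref{eq:gamma} proves the theorem. \qed

\section{Technical Discussions}

\subsection{Consequences for $\gamma$-Regret and Episodic Regret}
On $\mathcal M(H)$, inequality \eqref{eq:Lambda} gives $|\Regret_\gamma(T)-\Regret_*(T)|\le(1-\gamma)HT$. In the range of Theorem~\ref{thm:main}, the minimax $\gamma$-regret over $\mathcal M(H)$ is therefore also $\Theta(\sqrt{HSAT})$ whenever $1-\gamma\le0.01\sqrt{SA/(HT)}$. A single learner attains this for all such $\gamma$ at once.

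The theorem also applies to episodic problems. Take horizon $H$, step-dependent transitions, a fixed initial distribution and $E$ episodes. Joining the episodes gives an MDP in $\mathcal M(2H)$ with $SH$ states, run for $T=EH$ steps. The expected episodic regret is thus $\lesssim\sqrt{H^3SAE}+H^2SAL^{27}$.

\subsection{Upper Bound Proof Techniques}\label{sec:techniques}
Optimistic analyses usually prove that the values dominate the optimal ones at every state, which costs a union bound. Lemma~\ref{lem:barrier} instead lets them sink by a random amount $H\ln F(s)$. The price of sinking is a larger bonus for the pairs at $s$, and it enters the regret as the \emph{unweighted} sum $\sum_sF(s)$. A first-moment bound on each $F(s)$ therefore suffices, even if the learner spends most of its time where $F$ is largest.

The usual $S^2A$ term comes from bounding $(\hat P_z-P_z)f$ uniformly over all $f$, separately for each pair. Lemma~\ref{lem:chain} uses instead that the whole sequence $V_t$ is monotone. Its increments of size $\delta$ can be described by $\tilde O(SB/\delta)$ bits. Along the trajectory they are also nearly martingales, so their total variance is proportional to $\delta$. The two effects cancel at every scale. This is essential for Theorem~\ref{thm:general}, where a term $BS^2A$ in \eqref{eq:gamma} would lead to the rate $S\sqrt{\Lambda AT}$.

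\subsection{What Remains Open}
Our learners are given $H$ or $\Lambda$, and our bounds are in expectation. We do not determine the minimax regret up to a constant for $HSA\le T\le HSA\operatorname{polylog}T$. We also do not remove the logarithms from Theorem~\ref{thm:general}, or from the $\gamma$-regret at arbitrary $\gamma$. In those problems the benchmark varies with the state, so there is no single target against which sinking can be measured.

\newpage
\appendix

\section{Proof of Lemma~\ref{lem:chain}}
Put $\Gamma=BSAL^2$. A \emph{level-$j$ block}, for $0\le j\le L$, is a time interval $[i2^j,(i+1)2^j)\subseteq[0,2^L)$. A \emph{scale} is a number $\delta=2^i\eta\le B$ with $i\ge0$. There are $O(L)$ scales.

\paragraph{Step 1: uniform concentration.}
A \emph{$(j,\delta)$-array} is a sequence $(f_t)_{t<2^L}$ of functions with values in $\eta\mathbb Z\cap[0,\delta]$ that is constant in $t$ on each level-$j$ block, and is nonzero on at most $SB/\delta$ block--state pairs. There are at most $\exp(O(LSB/\delta))$ such arrays. Let $\mathcal V_\tau(f)=\sum_{t<\tau}\Var(P_t,f_t)$. We claim that with probability $1-1/T$, for all $j$, $\delta$, $(j,\delta)$-arrays $f$ and $\tau\le T$,
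\begin{equation}\label{eq:array}
\sum_{t<\tau}\|f_t\|_t+|\Mart_\tau(f)|+|\Mart_\tau(f^2/\delta)|\lesssim\sqrt{\Gamma\mathcal V_\tau(f)/\delta}+\Gamma .
\end{equation}

Fix an array and let $y=CLSB/\delta$, with $C$ large. We have $\Var(P_t,f_t^2/\delta)\le4\Var(P_t,f_t)$. So (C3) bounds both $\Mart_\tau$ terms as claimed, with probability $1-O(L)e^{-y}$.

For each pair $z$, let $\zeta_z\ge1$ be the least confidence parameter for which the conclusions of (C2) hold for every $f_t$ and every sample size in $\mathcal N$, using the samples of $z$. The $\zeta_z$ are independent, and $\Pr[\zeta_z>C'L+x]\le e^{-x}$ for $x\ge0$ and a universal $C'$. A Chernoff bound gives $\sum_z\zeta_z\lesssim SAL+y$ with probability $1-e^{-y}$. On this event,
\[
\|f_t\|_t\lesssim\sqrt{\frac{\Var(P_t,f_t)\zeta_{z_t}}{n_t}}+\frac{\delta\zeta_{z_t}}{n_t},
\qquad
\sum_{t<T}\frac{\zeta_{z_t}}{n_t}\lesssim L\sum_z\zeta_z\lesssim\frac\Gamma\delta .
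\]
The Cauchy--Schwarz inequality gives \eqref{eq:array} for this array, and a union bound proves the claim. The rest of the proof is deterministic. In particular, we may apply \eqref{eq:array} to arrays that depend on the whole trajectory.

\paragraph{Step 2: a one-step inequality.}
Fix $\tau\ge1$. Let $\bar v$ be $v$ rounded down to $\eta\mathbb Z$. Put $g_t=V_t-\bar v$ for $t<\tau$, and $g_\tau=0$. Then $B\ge g_0\ge\dots\ge g_\tau=0$. Replacing $V_t-v$ by $g_t$ changes $X_\tau$ by $O(1)$. With $e_t=\kappa+\beta_t+2\bar\epsilon_t+C\eta$, we claim that
\begin{equation}\label{eq:sub}
(g_t-g_u)(s_t)\le P_t(g_t-g_u)+\|g_t\|_t+\|g_u\|_t+e_t\qquad(t<\tau,\ t\le u\le\tau).
\end{equation}
For $u=\tau$, subtract the hypothesis on $v$ from \eqref{eq:step}, and use $\gamma\le1$ and $V_t\ge v$. For $u<\tau$ with $V_u(s_t)=V_t(s_t)$, the claim is trivial.

In the remaining case, consider the last decrement of $V(s_t)$ up to time $u$. It occurred after time $t$, at a moment when $V\ge V_u$ and the index of $z_t$ used $m\ge n_t$ samples. Since the bonus is nonnegative,
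\[
V_u(s_t)+\eta>\hat r_{z_t,m}-\rho+\gamma\hat P_{z_t,m}V_u\ge r(z_t)-\rho+\gamma P_tV_u-\bar\epsilon_t-\|V_u-v\|_t .
\]
Subtracting this from \eqref{eq:step} proves \eqref{eq:sub}. Put $\mathcal E=\sum_{t<\tau}e_t$.

\paragraph{Step 3: decomposition.}
For $t<\tau$ and $0\le j\le L$, let $t[j]$ be the last time before $\tau$ in the level-$j$ block containing $t$. Put $t[L+1]=\tau$. Define $f^j_t=g_{t[j]}-g_{t[j+1]}\ge0$, so that $g_t=\sum_{j=0}^Lf_t^j$. The function $f^j_t$ is constant on level-$j$ blocks. We extend it to times $t\ge\tau$ accordingly, with value zero on blocks that do not meet $[0,\tau)$. For fixed $j$, the time intervals $(t[j],t[j+1]]$ of different blocks are disjoint. Hence
\begin{equation}\label{eq:mass}
\sum_{\text{level-$j$ blocks }I}\ \sum_sf^j_I(s)\le SB .
\end{equation}

Let $\ell_\delta(x)=\min\{x,2\delta\}-\min\{x,\delta\}$ and $f^{j,\delta}=\ell_\delta(f^j)$. This is nonzero only where $f^j>\delta$, so it is a $(j,\delta)$-array by \eqref{eq:mass}. Also $f^j=\min\{f^j,\eta\}+\sum_\delta f^{j,\delta}$. Define
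\[
\mathcal X=\sum_{j,\delta}\Big(\sqrt{\Gamma\mathcal V_\tau(f^{j,\delta})/\delta}+\Gamma\Big).
\]
Let $f$ be the sum of any subcollection of the arrays $f^{j,\delta}$ and the remainders $\min\{f^j,\eta\}$. By \eqref{eq:array} and $\eta T\le1$,
\begin{equation}\label{eq:anysum}
\sum_{t<\tau}\|f_t\|_t+|\Mart_\tau(f)|\lesssim\mathcal X .
\end{equation}
This covers the sequences $g_{t[j]}$, $g_t-g_{t[j]}$ and $\min\{f^j_t,\delta\}$. In particular $X_\tau\lesssim\mathcal X$.

\paragraph{Step 4: the increments have small drift.}
Fix $0\le j\le L+1$. Put $w_t=g_t-g_{t[j]}$ and $d_t=P_tw_t-w_t(s_t)$. By \eqref{eq:sub} and \eqref{eq:anysum}, $\sum_{t<\tau}(-d_t)_+\lesssim\mathcal E+\mathcal X$.

For $t<\tau-1$ we have $w_t-w_{t+1}\le g_t-g_{t+1}$. Indeed, equality holds if $t[j]=(t+1)[j]$, and otherwise $w_t=0$. Telescoping as in \eqref{eq:tele},
\[
\sum_{t<\tau}d_t\le|\Mart_\tau(w)|+(S+1)B\lesssim\mathcal X .
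\]
Thus $\sum_{t<\tau}|d_t|\lesssim\mathcal E+\mathcal X$. Each $f^j$ is the difference of two consecutive sequences $w$, so
\begin{equation}\label{eq:drift}
\sum_{t<\tau}\big|P_tf^j_t-f^j_t(s_t)\big|\lesssim\mathcal E+\mathcal X .
\end{equation}

\paragraph{Step 5: the variance at each scale.}
Fix $j$ and $\delta$, and write $f=f^j$. On $[0,\infty)$ define
\[
\Phi(x)=\tfrac12\big(\delta-\ell_\delta(x)\big)^2-\delta\min\{x,\delta\}.
\]
Its derivative $\Phi'=\ell_\delta-\delta$ is nondecreasing and $1$-Lipschitz, with values in $[-\delta,0]$. Consequently
\[
\Phi(x')-\Phi(x)-\Phi'(x)(x'-x)\ge\tfrac12\big(\ell_\delta(x')-\ell_\delta(x)\big)^2 .
\]
Take $x=f_t(s_t)$ and average over $x'=f_t(s')$ with $s'\sim P_t$. This gives
\[
\tfrac12\Var(P_t,f_t^{j,\delta})\le P_t\Phi(f_t)-\Phi(f_t(s_t))+\delta\big|P_tf_t-f_t(s_t)\big| .
\]
Sum over $t<\tau$. The last term is bounded by \eqref{eq:drift}. The other two sum to
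\[
-\Mart_\tau(\Phi(f))+\sum_{t<\tau}\big(\Phi(f_t(s_{t+1}))-\Phi(f_t(s_t))\big).
\]
Expanding $\Phi$ and using \eqref{eq:array} and \eqref{eq:anysum} gives $|\Mart_\tau(\Phi(f))|\lesssim\delta\mathcal X$. The remaining sum telescopes on each block. A block $I$ that starts in state $s$ contributes at most $\Phi(0)-\Phi(f_I(s))\le\delta f_I(s)$. By \eqref{eq:mass}, these contributions total at most $\delta SB$. Therefore $\mathcal V_\tau(f^{j,\delta})\lesssim\delta(\mathcal E+\mathcal X)$.

The sum defining $\mathcal X$ has $O(L^2)$ terms, so $\mathcal X\lesssim L^2\big(\sqrt{\Gamma(\mathcal E+\mathcal X)}+\Gamma\big)$. Solving this inequality gives $\mathcal X\lesssim L^2\sqrt{\Gamma\mathcal E}+L^4\Gamma$, which is the stated bound. \qed

\section{Proof of Lemma~\ref{lem:barrier}}
We begin with two facts that are also used for Lemma~\ref{lem:noise}. A sampled reward plus the value of $h$ at the next state has range at most $2H$ and variance at most $\sigma_z^2$. So (C1) gives
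\begin{equation}\label{eq:mgf}
\E e^{\theta n\epsilon_{z,n}}\le2e^{\theta^2\sigma_z^2n}\qquad\big(0\le\theta\le1/(2H)\big).
\end{equation}
For every $z=(s,a)$, \eqref{eq:bellman} gives $P_zh\le h(s)+1$. Since $-H\le h\le0$, it follows that $(P_zh)^2\ge h(s)^2-2H$, and so
\begin{equation}\label{eq:var}
\Var(P_z,h)\le P_zh^2-h(s)^2+2H .
\end{equation}

\paragraph{Step 1: the shortfall of a pair.}
Fix $z$, and write $b_n=b_n(\sigma_z)$ and $u_n=\lambda\sigma_z\sqrt n$. Define
\[
Z_z=\sum_{n\in\mathcal N}b_ne^{\epsilon_{z,n}/b_n}\mathbf 1\{\epsilon_{z,n}>b_n\}.
\]
Since $x\le e^x$, for every $n\in\mathcal N$ and every $\phi\ge1$,
\begin{equation}\label{eq:short}
\epsilon_{z,n}-(1+\ln\phi)b_n\le Z_z/\phi .
\end{equation}

To bound $\E Z_z$, let $k=3(\ln(1/u_n))_+$ and $\theta=(1+k)/(nb_n)$. Since $u_n\ge\lambda\ge T^{-2}$, we have $k\lesssim L$. Hence $\theta\le(1+k)L\lambda\le1/(2H)$. Moreover $\theta^2\sigma_z^2n\le(1+k)^2\min\{1,u_n\}\lesssim1$. By \eqref{eq:mgf},
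\[
\E\big[e^{\epsilon_{z,n}/b_n}\mathbf 1\{\epsilon_{z,n}>b_n\}\big]\le e^{-k}\,\E e^{\theta n\epsilon_{z,n}}\lesssim\min\{1,u_n^3\}.
\]
We have $b_n\lesssim\lambda\sigma_z^2(u_n+1)/u_n^2$, and the $u_n$ form a geometric sequence. Therefore
\begin{equation}\label{eq:EZ}
\E Z_z\lesssim\lambda\sigma_z^2\sum_{n\in\mathcal N}\min\{u_n,1/u_n\}\lesssim\lambda\sigma_z^2 .
\end{equation}

\paragraph{Step 2: the function $F$.}
For each $s$, fix a pair $z^*(s)$ attaining the maximum in \eqref{eq:bellman}. Let $P_*$ be the transition matrix of these pairs. Let $Z(s)$ be $Z_{z^*(s)}$ rounded up to a multiple of $\lambda$. Since $\sigma_z\ge1$, the bound \eqref{eq:EZ} survives the rounding. With $\alpha=1/(1+\lambda/2)$, define
\[
F=1+\frac1H\sum_{k\ge0}\alpha^{k+1}P_*^kZ,\qquad G=H\ln F .
\]
Then
\begin{equation}\label{eq:F}
H(P_*F-F)+Z=\frac\Delta2(F-1).
\end{equation}
By \eqref{eq:var}, $\sigma_{z^*(s)}^2\le6H+2(P_*h^2-h^2)(s)$. We also have $\sum_k\alpha^{k+1}=2/\lambda$, and summation by parts gives $\sum_k\alpha^{k+1}P_*^k(P_*h^2-h^2)\le H^2$. So \eqref{eq:EZ} yields
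\[
\E F(s)\lesssim1+\frac\lambda H\Big(\frac H\lambda+H^2\Big)\lesssim1 .
\]
By Markov's inequality, $F\le T^2$ at all states with probability $1-O(1/T)$. On this event $0\le G\le2HL$, and \eqref{eq:F} gives $Z/\lambda\le T^5$.

The function $G$ depends on the samples of $z^*(s)$ only through the integer $Z(s)/\lambda$. Replace this integer by a fixed value in $\{0,\dots,T^5\}$, and truncate the resulting function at $2HL$. The result is independent of those samples, so (C2) applies to it. Take a union bound over $s$, $n$ and the fixed value. With probability $1-O(1/T)$, every $z=z^*(s)$ and $n\in\mathcal N$ then satisfy
\begin{equation}\label{eq:G}
(\hat P_{z,n}-P_z)G\lesssim\sd(P_z,G)\sqrt{\frac Ln}+\frac{HL^2}n,\qquad
\sd(\hat P_{z,n},G)\le\sd(P_z,G)+CHL\sqrt{\frac Ln}.
\end{equation}

We also need a quantitative form of Jensen's inequality:
\begin{equation}\label{eq:jensen}
H\ln P_zF\ge P_zG+\frac{\Var(P_z,G)}{4HL}.
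\end{equation}
To prove it, let $w=\ln F-\ln P_zF$. Then $w\ge-2L$, so $e^w\ge1+w+w^2/(2+2L)$. Average this under $P_z$ and use $P_ze^w=1$.

\paragraph{Step 3: the values stay above $W=h-G$.}
Work on the events above and on \eqref{eq:conc}. Initially $V=0\ge W$. Suppose that $V\ge W$ currently, and that $V(s)<W(s)+\eta$ for some $s$. It suffices to show that $z=z^*(s)$ has index at least $W(s)+\eta$, because then $V(s)$ is not lowered. This is clear if $z$ is unvisited.

Otherwise write $\hat P=\hat P_{z,n}$, $P=P_z$, $\hat\sigma=1+\sd(\hat P,V)$ and $x=6+2|V(s)|/H$. Our assumptions on $V$ give
\[
2+\ln F(s)\le x/2\le6L,\qquad0\le V-W\le3HL .
\]
Since $h=V-(V-W)+G$, inequalities \eqref{eq:conc} and \eqref{eq:G} give $\sigma_z\le\hat\sigma+\sigma'$, where
\[
\sigma'=\big(3HL\,\hat P(V-W)\big)^{1/2}+\sd(P,G)+CHL\sqrt{L/n}.
\]
By \eqref{eq:b1}, $xb_n(\hat\sigma)\ge\frac x2b_n(\sigma_z)-12L^2\sigma'/\sqrt n$. Therefore
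\begin{align*}
\hat PV+xb_n(\hat\sigma)
&\ge\hat Ph+\hat P(V-W)-\hat PG+\frac x2b_n(\sigma_z)-\frac{12L^2\sigma'}{\sqrt n}\\
&\stackrel{(a)}{\ge}\hat Ph-PG-\frac{\Var(P,G)}{4HL}+\frac x2b_n(\sigma_z)-\frac{CL^5H}n\\
&\stackrel{(b)}{\ge}\hat Ph-H\ln PF+\big(1+\ln F(s)\big)b_n(\sigma_z).
\end{align*}
Here (a) uses \eqref{eq:G} and the AM--GM inequality on each square-root term, and (b) uses \eqref{eq:jensen} and \eqref{eq:b2}.

Now add $\hat r_{z,n}-\rho$. Using \eqref{eq:bellman}, \eqref{eq:margin} and \eqref{eq:short}, and then $\ln y\le y-1$, we get
\[
I(z)\ge h(s)+\Delta-H\ln PF-\frac{Z(s)}{F(s)}
\ge W(s)+\Delta-\frac{H(PF-F(s))+Z(s)}{F(s)} .
\]
By \eqref{eq:F}, the right side is at least $W(s)+\Delta/2\ge W(s)+\eta$. \qed

\section{Proof of Lemma~\ref{lem:noise}}
For (i), let $\mathcal V=\sum_{t<\tau}\Var(P_t,h)$. Summing \eqref{eq:var} gives $\mathcal V\le2H\tau+H^2-\Mart_\tau(h^2)$. We have $\Var(P_t,h^2)\le4H^2\Var(P_t,h)$. So (C3) with $\theta=1/(8H^2)$ gives $-\Mart_\tau(h^2)\le\mathcal V/2+8H^2L$ for all $\tau$, with probability $1-1/T$. Hence $\sum_{t<\tau}\sigma_{z_t}^2\lesssim H\tau+H^2L$. Multiplying by $\lambda$ proves (i), because $\lambda H^2L\le1/\lambda$.

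For (ii), define
\[
Y_0=\max_{0\le\tau\le T}\sum_{t<\tau}\big(r(z_t)-r_t+P_th-h(s_{t+1})-\lambda\sigma_{z_t}^2\big),\qquad
Y_z=\sum_{n\in\mathcal N}\big(n\epsilon_{z,n}-2\lambda\sigma_z^2n\big)_+ .
\]
By (C3) with $\theta=\lambda$, we have $\E Y_0\le1/\lambda$.

Put $u_n=\lambda\sigma_z\sqrt n$. The $n$th term of $Y_z$ has expectation at most $\E[n\epsilon_{z,n}]\le u_n/\lambda$. By $x_+\le e^{\lambda x}/\lambda$ and \eqref{eq:mgf}, its expectation is also at most $2e^{-u_n^2}/\lambda$. The $u_n$ form a geometric sequence, so $\E Y_z\lesssim1/\lambda$.

Finally,
\[
\sum_{t<\tau}\epsilon_{z_t,n_t}\le2\sum_z\ \sum_{n\in\mathcal N,\,n\le N_\tau(z)}n\epsilon_{z,n}\le2\sum_zY_z+8\lambda\sum_{t<\tau}\sigma_{z_t}^2 .
\]
Together with (i), this proves (ii) with $Y=1/\lambda+Y_0+\sum_zY_z$. \qed

\end{document}
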